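# Revisiting Squared Kernel Estimators: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A classical way to estimate a density or a Poisson intensity is to write it as the square of a function in a reproducing kernel Hilbert space and maximize a penalized likelihood. The objective has a local maximum for each attainable pattern of signs on the sample. For the standard estimators of this type, it has been unclear whether the global maximum can be found efficiently. We settle this for all rapidly decaying radial kernels in every fixed dimension $d\ge2$. If the kernel is non-negative, one convex program finds the global maximum. If it takes a negative value anywhere, approximating the optimum on $n$ points within $n^{1-\delta}$ is NP-hard for every $\delta>0$. This is nearly sharp, since error $\varepsilon n$ is always achievable. In particular, the kernel Poisson intensity estimator with a Gaussian kernel and the Sobolev-regularized pre-density estimator are NP-hard to compute in the plane. We also prove that band-limited maximum likelihood is NP-hard on the line at high precision. Our starting point is the sign structure that Hu et al. (2023) found in multi-task learning.

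## 1 Introduction

Densities and intensities must be non-negative, and squaring an unconstrained function is a simple way to ensure this. The idea goes back to Good and Gaskins (1971). It underlies kernel estimation of Poisson intensities (Flaxman et al., 2017), posterior modes of permanental processes (Walder and Bishop, 2017), band-limited maximum likelihood (Agarwal et al., 2017), and Sobolev-regularized pre-densities (Kozdoba et al., 2024). In each case, a representer theorem reduces training to a finite-dimensional problem.

That problem is not convex, because the data do not reveal the sign of the function being squared. Some methods accept a local optimum or steer towards the positive solution (Flaxman et al., 2017; Kozdoba et al., 2024). Others search over signs with a binary quadratic program (Agarwal et al., 2017), or replace the square by a convex model (Marteau-Ferey et al., 2020). A recent certificate recognizes some global optima (Agarwal and Agarwal, 2026). Hardness is known for arbitrary Gram matrices (Ebrahimnejad et al., 2025), but a fixed kernel in the plane produces very special ones. To our knowledge, the following question has remained open:

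> *For which kernels can the squared kernel estimator be computed in polynomial time on every sample?*

We approach it through the work of Hu et al. (2023) on scalarization in multi-task learning. They show that the squared correlations between a unit vector and a family of vectors form a union of surfaces indexed by signs. When the Gram matrix is entrywise non-negative, one surface dominates the rest. Squared kernel models have the same geometry, and we show that it determines their complexity. Our contributions are as follows.

1. We turn the tangent-plane argument of Hu et al. into a quantitative comparison between sign patterns (Section 3.1).
2. For rapidly decaying radial kernels in dimension $d\ge2$, we prove that non-negativity is necessary and sufficient for tractability, unless P = NP. Necessity is our main result. We also prove hardness for the band-limited kernel on the line (Section 3.2).
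3. We apply the dichotomy to existing estimators (Section 4.1).
4. We give an approximation scheme that nearly matches the hardness bound (Section 4.2).

## 2 Preliminaries

**Problem setup.** Let $k$ be a positive semi-definite kernel with real reproducing kernel Hilbert space $\mathcal H$. The input is a list of rational points $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed. The squared kernel estimator maximizes

$$J(f)=\sum_{i=1}^n\log f(x_i)^2-\|f\|^2,\qquad f\in\mathcal H. \tag{1}$$

We write OPT for the maximum. Both $k$ and $d$ are fixed.

**Notation.** Let $k_x=k(\cdot,x)$, and let $K$ be the Gram matrix of the sample. For coefficients $\alpha$ on a finite set of points, $g_\alpha=\sum_x\alpha_xk_x$. The symbol $\odot$ denotes the entrywise product. We put $\psi(u)=u-1-\log u$ for $u>0$. Then $\psi\ge0$, and $\psi(u)\le(u-1)^2$ when $|u-1|\le1/2$.

**Optimal solutions.** Projecting onto the span of the $k_{x_i}$ shows that a maximizer exists and that OPT depends only on $K$. Stationarity gives

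$$f=\sum_i\frac{k_{x_i}}{f(x_i)},\qquad \|f\|^2=n. \tag{2}$$

Rescaling the penalty, or replacing it by the constraint $\|f\|=1$, only rescales the maximizer and shifts OPT by an explicit amount.

**Assumption 2.1.** The kernel is $k(x,y)=\kappa(\|x-y\|)$, where $\kappa$ is continuous, $\kappa(0)=1$, and $r^j\kappa(r)\to0$ as $r\to\infty$ for every $j$. It can be evaluated at rational points within $\eta$ in time polynomial in $1/\eta$ and the input length.

## 3 Squared kernel estimation through the lens of sign patterns

### 3.1 The multi-surface structure of the likelihood

Suppose $K$ is nonsingular, and let $f$ range over unit vectors in the span of the $k_{x_i}$. The vectors $(f(x_i)^2)_i$ then form the rank-one feasible region of Hu et al. (2023, Theorem 3.1), which is a union of $2^{n-1}$ surfaces. The objective (1) is strictly concave on each cone of functions with prescribed signs. The difficulty therefore lies in choosing the signs.

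The next lemma compares a function with a reference $g_\alpha$, first within one sign pattern and then across patterns. It does not require $K$ to be nonsingular.

**Lemma 3.1.** *Take finitely many points $x$ with multiplicities $W_x>0$ and coefficients $\alpha_x\ne0$. Define*

$$\Lambda(f)=\sum_xW_x\log f(x)^2,\qquad c(\alpha)=\sum_xW_x\Big(\log\frac{W_x^2}{\alpha_x^2}-1\Big),$$

$$Q_\alpha(u)=\sum_xW_xu_x^2-\|g_{\alpha\odot u}\|^2.$$

*Let $f$ be nonzero at these points, and put $u_x=\alpha_xf(x)/W_x$.*

*(i) If every $u_x>0$, then*

$$\Lambda(f)-\|f\|^2=c(\alpha)+\|g_\alpha\|^2-\sum_xW_x-\|f-g_\alpha\|^2-2\sum_xW_x\psi(u_x).$$

*(ii) For arbitrary signs and every $H\in\mathcal H$,*

$$\Lambda(f)-\|f-H\|^2\le c(\alpha)-Q_\alpha(u)-\sum_xW_x\psi(u_x^2)+2\sum_x\alpha_xu_xH(x).$$

The proof is in Appendix A. When $W_x=\alpha_xg_\alpha(x)$ for all $x$, expanding the square gives

$$Q_\alpha(u)=\frac12\sum_{x,y}\alpha_x\alpha_yk(x,y)(u_x-u_y)^2. \tag{3}$$

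### 3.2 Necessary and sufficient conditions for tractability

**Theorem 3.2 (Sufficiency of non-negativity).** *If $K$ has unit diagonal and non-negative entries, then (1) has a global maximizer that is positive on the sample. Given access to $K$, an $\varepsilon$-optimal function can be computed in time $\mathrm{poly}(n,\log(1/\varepsilon))$.*

**Proof sketch of Theorem 3.2.** A convex program finds $\alpha>0$ with $\alpha_i(K\alpha)_i=1$. The form (3) is then non-negative, so Lemma 3.1 certifies $g_\alpha$ (Appendix B.1).

This direction is essentially the argument of Hu et al. (2023, Theorem 3.10). The converse requires a construction that works for every sign-changing kernel. Its building block is an arbitrarily long chain of points that stores one sign. We work in a coordinate plane of $\mathbb R^d$.

**Lemma 3.3 (Wires).** *Suppose Assumption 2.1 holds, $d\ge2$, and $\kappa$ takes a negative value. There are rationals $P>h>0$ and $t>0$, a sign $\varsigma$, and $c_0>0$ with the following properties. Give the point $x=(jP\pm h/2,0)$ the sign $\sigma_x=\pm\varsigma^j$.*

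*(a) Let $j$ range over any finite integer interval; we call the resulting points a wire. For every vector $u$ and every two consecutive points $x',x''$ of the wire,*

$$\mathcal E(u):=\frac12\sum_{x,y}\sigma_x\sigma_yk(x,y)(u_x-u_y)^2\ge c_0(u_{x'}-u_{x''})^2.$$

*(b) The pointwise sum $\phi=\sum_x\sigma_xk_x$ over all $j\in\mathbb Z$ satisfies $\phi(t,t)>0$.*

The proof is in Appendix B.2. We can now state the main result.

**Theorem 3.4 (Necessity of non-negativity).** *Suppose Assumption 2.1 holds, $d\ge2$, and $\kappa$ takes a negative value. For every $\delta\in(0,1)$, it is NP-hard to approximate OPT within additive error $n^{1-\delta}$.*

**Proof sketch of Theorem 3.4.** We arrange wires as the rows and columns of a grid. A wire's function is odd about each of its pairs, up to negligible end effects. Every column therefore runs along a line on which the row functions almost vanish, and conversely.

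We repeat the row points far more often than the column points. Two applications of Lemma 3.1(ii) show that an optimal function follows the prescribed pattern on each wire, up to one free sign per wire. A few extra points near a crossing reward either agreement or disagreement of its two signs. This encodes MAX-CUT. The full proof is in Appendices B.3 and B.4.

The band-limited kernel $\operatorname{sinc}(x-y)$, where $\operatorname{sinc}(r)=\sin(\pi r)/(\pi r)$, decays too slowly for Assumption 2.1. Its long range allows a different reduction, which works on the line.

**Theorem 3.5.** *For the sinc kernel on $\mathbb R$, finding the sign pattern of a global maximizer is NP-hard. Unless P = NP, OPT cannot be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Proof sketch of Theorem 3.5.** Distinct even integers $p_i$ have the identity as their Gram matrix. Moving $p_i$ by $\tau/p_i$ creates off-diagonal entries close to $-\tau/(p_ip_j)$. The best signs then approximately minimize $|\sum_is_i/p_i|$, which encodes PARTITION (Appendix B.5).

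## 4 Discussion

### 4.1 Implications of the theoretical results

**Existing estimators.** The kernel in (1) belongs to the entire quadratic penalty, including any integral of $f^2$. It can change sign even when the kernel chosen by the user is positive.

**Corollary 4.1.** *Fix $d\ge2$ and positive rational hyperparameters. The hardness conclusion of Theorem 3.4 holds for each of the following.*

*(a) The Poisson intensity objective of Flaxman et al. (2017),*

$$\sum_i\log\big(af(x_i)^2\big)-a\int_Sf^2-\gamma\|f\|_{k_0}^2,$$

*where $k_0$ is Gaussian and $S$ is either $\mathbb R^d$ or a box given in the input.*

*(b) The Sobolev estimator of Kozdoba et al. (2024), whose kernel has spectral density $(1+a\|\omega\|^{2m})^{-1}$ for an integer $m>d/2$.*

*(c) For $d\in\{2,3\}$, the penalty $\int\big(f^2+\beta_1\|\nabla f\|^2+\beta_2(\Delta f)^2\big)$ with $\beta_1^2<4\beta_2$.*

*If instead $\beta_1^2\ge4\beta_2$ in (c), then Theorem 3.2 applies.*

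The proof is in Appendix C.1. Part (c) gives an exact complexity threshold for a penalty of Good–Gaskins type.

**A test for practitioners.** If the Gram matrix of the full penalty is non-negative on the sample, the positive solution is globally optimal and restarts are unnecessary. The Gaussian kernel norm alone always passes this test. By part (a), adding the Poisson integral makes the worst case NP-hard, however small its fixed coefficient.

### 4.2 A remedy solution

The hardness bound cannot be raised to a constant loss per sample.

**Theorem 4.2.** *Under Assumption 2.1, for every fixed $d\ge1$ and $\varepsilon>0$, a randomized algorithm returns $f$ with $\mathbb EJ(f)\ge\mathrm{OPT}-\varepsilon n$. It uses polynomially many kernel evaluations, random samples, and standard operations of real linear algebra.*

The algorithm smooths the logarithm, splits space into boxes, and searches a space of bounded dimension in each box. A random rotation then removes the smoothing (Appendix C.2).

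## 5 Limitations and future directions

**Limitations.** The dichotomy covers rapidly decaying radial kernels in dimension at least two. On the line, we prove hardness only for the sinc kernel, and only at exponentially small error. All our lower bounds concern worst-case samples in windows that grow relative to the bandwidth.

**Future directions.** Our crossings use mirror symmetry, so general stationary kernels need another construction. It would also be useful to classify kernels on the line, and to determine the complexity on samples drawn from a well-specified model.

## 6 Related work

**Squared models.** De Montricher et al. (1975) studied the role of non-negativity constraints in the estimators of Good and Gaskins. Agarwal et al. (2017) described the sign-indexed local maxima for the sinc kernel. John and Hensman (2018) discussed unwanted zero crossings in squared intensity models. Sollich and Williams (2004) studied the oscillating equivalent kernel that appears in Corollary 4.1(a).

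**Optimality certificates.** The condition $Q_\alpha\succeq0$ corresponds to the tangent-plane condition of Hu et al. (2023) and to the eigenvalue certificate of Agarwal and Agarwal (2026). We claim no novelty for the condition itself. Our reduction uses its slack, applied separately to two interacting parts of a sample.

**Computational hardness.** Yuan and Parrilo (2021) and Ebrahimnejad et al. (2025) study relaxations and hardness for products of forms on a sphere. Their forms are arbitrary inputs, whereas ours are translates of one fixed function. Grigorescu et al. (2022) prove hardness of maximum likelihood for determinantal point processes. Wire constructions are familiar from spin glasses (Barahona, 1982). Here we cannot choose the interactions, and must obtain both wires and crossings from a single negative value of $\kappa$. Our approximation scheme uses the shifting technique of Hochbaum and Maass (1985).

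## 7 Conclusion

For rapidly decaying radial kernels in dimension at least two, the sign of the kernel decides the complexity of squared kernel estimation. Non-negative kernels need one convex program. All others lead to an NP-hard problem, although any constant loss per sample remains achievable.

## References

- R. Agarwal and A. Agarwal. Complex band-limited maximum likelihood: estimating the wave behind detected quanta. arXiv:2611.28572, 2026.
- R. Agarwal, Z. Chen, and S. V. Sarma. A novel nonparametric maximum likelihood estimator for probability density functions. *IEEE TPAMI*, 2017.
- F. Barahona. On the computational complexity of Ising spin glass models. *J. Phys. A*, 1982.
- G. F. de Montricher, R. A. Tapia, and J. R. Thompson. Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.*, 1975.
- F. Ebrahimnejad, A. Nagda, and S. Oveis Gharan. On approximability of the permanent of PSD matrices. *STOC*, 2025.
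- S. Flaxman, Y. W. Teh, and D. Sejdinovic. Poisson intensity estimation with reproducing kernels. *Electron. J. Stat.*, 2017.
- M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- I. J. Good and R. A. Gaskins. Nonparametric roughness penalties for probability densities. *Biometrika*, 1971.
- E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. Hardness of maximum likelihood learning of DPPs. *COLT*, 2022.
- D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *JACM*, 1985.
- Y. Hu, R. Xian, Q. Wu, Q. Fan, L. Yin, and H. Zhao. Revisiting scalarization in multi-task learning: A theoretical perspective. *NeurIPS*, 2023.
- S. T. John and J. Hensman. Large-scale Cox process inference using variational Fourier features. *ICML*, 2018.
- M. Kozdoba, B. Perets, and S. Mannor. Sobolev space regularised pre density models. *ICML*, 2024.
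- E. Lukacs. *Characteristic Functions*, 2nd edition. Griffin, 1970.
- U. Marteau-Ferey, F. Bach, and A. Rudi. Non-parametric models for non-negative functions. *NeurIPS*, 2020.
- P. Sollich and C. K. I. Williams. Using the equivalent kernel to understand Gaussian process regression. *NIPS*, 2004.
- C. J. Walder and A. N. Bishop. Fast Bayesian intensity estimation for the permanental process. *ICML*, 2017.
- C. Yuan and P. A. Parrilo. Semidefinite relaxations of products of nonnegative forms on the sphere. Preprint, 2021.

## A Omitted details from Section 3.1

**Proof of Lemma 3.1.** By the definition of $u$,

$$\Lambda(f)=c(\alpha)+\sum_xW_x(1+\log u_x^2).$$

For (i), substitute $\log u^2=2(u-1)-2\psi(u)$. Use $\sum_xW_xu_x=\langle g_\alpha,f\rangle$ and complete the square.

For (ii), substitute $1+\log u^2=u^2-\psi(u^2)$. Put $g=g_{\alpha\odot u}$, so that $\langle g,f\rangle=\sum_xW_xu_x^2$. Then

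$$\sum_xW_xu_x^2=2\langle g,f\rangle-\|g\|^2-Q_\alpha(u)\le\|f-H\|^2+2\langle g,H\rangle-Q_\alpha(u).\qquad\blacksquare$$

## B Omitted details from Section 3.2

### B.1 Proof of Theorem 3.2

Treat repeated points separately, so every multiplicity is one. Minimize the convex function

$$\Phi(\alpha)=\alpha^\top K\alpha-2\sum_i\log\alpha_i,\qquad\alpha>0.$$

A minimizer exists because $\Phi(\alpha)\ge\sum_i(\alpha_i^2-2\log\alpha_i)$. It satisfies $\alpha_i(K\alpha)_i=1$, so Lemma 3.1(i) gives $J(g_\alpha)=c(\alpha)$. By (3) and Lemma 3.1(ii) with $H=0$, every $f$ has $J(f)\le c(\alpha)$.

The stationarity equations give $\alpha_i\le1$, and then $\alpha_i\ge1/n$. On $[1/n,1]^n$, the Hessian of $\Phi$ is at least $2I$. Also $g_\alpha(x_i)\ge1/n$ there, so $\alpha\mapsto J(g_\alpha)$ is $\mathrm{poly}(n)$-Lipschitz. It therefore suffices to minimize $\Phi$ on this box within $\varepsilon^2/\mathrm{poly}(n)$, which the ellipsoid method does in the stated time. ∎

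### B.2 Proof of Lemma 3.3

Let $h_0=\inf\{r:\kappa(r)<0\}>0$. Choose a rational $h\in(h_0,2h_0)$ with $b:=-\kappa(h)>0$. Thus $\kappa\ge0$ on $[0,h/2]$. For $P>h$, define

$$\chi(r)=2\kappa(r)-\kappa(r+h)-\kappa(r-h),\qquad \rho=|\chi(P)|,$$

$$e_\ell=\sup_{r\ge\ell P-h}|\kappa(r)|,\qquad E=\sum_{\ell\ge1}\ell e_\ell.$$

**Step 1: choosing the spacing.** We find $P$ such that

$$\sum_{\ell\ge2}\ell^2|\chi(\ell P)|<\rho/2,\qquad16E<b,\qquad256E^2<b\rho. \tag{4}$$

All these quantities are continuous in $P$, so $P$ can then be taken rational.

Suppose first that $R=\sup\{r:\kappa(r)\ne0\}$ is finite. Let $r$ maximize $|\kappa|$ on $[r_0,R]$, where $R-h<r_0<R$, and put $P=r+h$. Then $P>R>h$. Hence $E=\rho=|\kappa(r)|>0$, and $\chi(\ell P)=0$ for $\ell\ge2$. Since $\rho\to0$ as $r_0\uparrow R$, (4) eventually holds.

Otherwise, use the telescoping identity

$$\kappa(r)=-\sum_{j\ge1}j\,\chi(r+jh).$$

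It shows that $\chi$ also has unbounded support. Let $P$ maximize $r^8|\chi(r)|$ on $[r_0,\infty)$, where $r_0>h$. Then $\rho>0$ and $|\chi(r)|\le\rho(P/r)^8$ for $r\ge P$. This proves the first inequality of (4). It also gives

$$e_\ell\le\rho P^8\sum_{j\ge1}\frac{j}{(\ell P+(j-1)h)^8}\le2\rho(P/h)^2\ell^{-6}.$$

Thus $E\le3\rho(P/h)^2$. By rapid decay, both $E$ and $E^2/\rho$ tend to zero as $r_0\to\infty$. This proves (4).

**Step 2: part (a).** Let $\varsigma$ be the sign of $\chi(P)$. Write the entries of $u$ on pair $j$ as $m_j\pm d_j$, and set

$$X^2=\sum_j(m_{j+1}-m_j)^2,\qquad Y^2=\sum_jd_j^2.$$

Interactions within pairs contribute $4bY^2$ to $\mathcal E(u)$.

For pairs $j$ and $j+\ell$, put $\mu=m_{j+\ell}-m_j$ and $\nu=|d_j|+|d_{j+\ell}|$. Their four interactions contribute $\varsigma^\ell\chi(\ell P)\mu^2$, with error at most $4e_\ell(2|\mu|\nu+\nu^2)$. For fixed $\ell$, we have $\sum_j\mu^2\le\ell^2X^2$ and $\sum_j\nu^2\le4Y^2$. Therefore

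$$\mathcal E(u)\ge\frac\rho2X^2+4bY^2-16E(XY+Y^2)\ge\frac\rho4X^2+2bY^2.$$

The last step uses (4) and $16EXY\le\rho X^2/4+256E^2Y^2/\rho$. Entries at consecutive points differ by at most $X+2Y$, so $c_0=\min(\rho/8,b/4)$ works.

**Step 3: part (b).** Take $t=(\sqrt7-1)h/4<h/2$. The point $(t,t)$ is at distance $h$ from $(-h/2,0)$ and at distance at most $h/2$ from $(h/2,0)$. The central pair thus contributes at least $b$ to $\phi(t,t)$. The other pairs contribute at most $4E<b/4$ in absolute value. By continuity, a nearby rational $t$ also works. ∎

### B.3 Two auxiliary lemmas

**Lemma B.1.** *Suppose $f$ and $g$ have no common zero on the sample. Let $f_\theta=f\cos\theta+g\sin\theta$ with $\theta$ uniform on $[0,2\pi]$, and let $f'=\sqrt n\,f_\theta/\|f_\theta\|$. Then*

$$\mathbb EJ(f')\ge\sum_i\log\big(f(x_i)^2+g(x_i)^2\big)-(\|f\|+\|g\|)^2.$$

*Proof.* For $p,q\ge0$, we use the classical integral

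$$\mathbb E\log(p^2\cos^2\theta+q^2\sin^2\theta)=\log\frac{(p+q)^2}{4}.$$

Let $p^2,q^2$ be the eigenvalues of the Gram matrix of $f,g$. Applying the integral to $f_\theta(x_i)^2$ and to $\|f_\theta\|^2$ gives

$$\mathbb EJ(f')=\sum_i\log\big(f(x_i)^2+g(x_i)^2\big)-n\log\frac{(p+q)^2}{n}-n.$$

Now $p^2+q^2=\|f\|^2+\|g\|^2$ and $pq\le\|f\|\|g\|$. The inequality $\log v\le v-1$ finishes the proof. ∎

**Lemma B.2.** *Let $K,K'$ be $n\times n$ Gram matrices with diagonal entries at least one. If their entries differ by at most $\eta\le1/(50n^2)$, their optima differ by at most $125n^3\eta$.*

*Proof.* Let $f$ be optimal for $K$. Apply Lemma B.1 with $g=f(x_i)k_{x_i}/K_{ii}$, whose norm is at most $\min(|f(x_i)|,\sqrt n)$. Optimality gives

$$\log2\le2\sqrt n\,\|g\|+\|g\|^2\le3\sqrt n\,|f(x_i)|.$$

So the coefficients in (2) have magnitude at most $5\sqrt n$. Use the same coefficients with $K'$. Each sample value changes by a relative amount of at most $25n^2\eta\le1/2$, and the squared norm changes by at most $25n^3\eta$. The objective drops by at most $125n^3\eta$. Exchanging $K$ and $K'$ gives the other direction. ∎

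### B.4 Proof of Theorem 3.4

Given $\Gamma\in\{0,\pm1\}^{M\times M}$, it is NP-hard to compute

$$v(\Gamma)=\max_{s,z\in\{\pm1\}^M}s^\top\Gamma z.$$

Indeed, for a graph's oriented incidence matrix padded with zeros, $v(\Gamma)$ is twice the maximum cut, which is NP-hard to compute (Garey and Johnson, 1979). Padding also lets us assume that $M$ is large.

Call an error *negligible* if it is smaller than every inverse power of $M$, and write $\approx$ for equality up to such an error. All counts, coefficients and norms below are polynomially bounded in $M$. Implicit constants may depend on $\kappa$.

**Construction.** Take the constants of Lemma 3.3, and put

$$L=2PM,\qquad A=M^6,\qquad B=M^4.$$

For $1\le i\le M$, row $i$ is the wire with points $(\ell P\pm h/2,\,iL)$ for $0\le\ell\le2M(M+1)$. Column $i$ is obtained by exchanging the coordinates and keeping the signs. There are $O(M^3)$ wire points. Let $R_i$ and $C_j$ be the sums of $\sigma_xk_x$ over row $i$ and column $j$.

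The sample consists of three kinds of points.

- For $x$ in row $i$, put $w_x=\sigma_xR_i(x)$. Give $x$ an integer multiplicity $W_x\in[A^2w_x,A^2w_x+2]$.
- For $x$ in column $j$, put $w_x=\sigma_xC_j(x)$. Give $x$ an integer multiplicity $W_x\in[B^2w_x,B^2w_x+2]$.
- Whenever $\Gamma_{ij}\ne0$, add the *probe* $y_{ij}=(jL+t,\;iL+\Gamma_{ij}t)$ with multiplicity $M^3$.

Rapid decay gives $w_x=O(1)$, and Lemma 3.3(a) gives $w_x-1=\mathcal E(\mathbf 1_x)\ge0$. The sample has size $n=O(M^{15})$ and can be built in polynomial time. Write $\Lambda_R,\Lambda_C,\Lambda_P$ for the three parts of its log-likelihood.

We use two geometric facts.

**(F1)** Each wire's function is negligible at the points of every other wire. Parallel wires are at distance at least $L$, so every kernel entry between them is negligible. At a point of column $j$, the pairs of row $i$ with $|\ell-2Mj|\le2M$ cancel exactly by reflection in that column. The other points of the row are at distance at least $L$. The same holds with rows and columns exchanged.

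**(F2)** Put $\phi_0=\phi(t,t)>0$. Then $R_i(y_{ij})\approx\phi_0$ and $C_j(y_{ij})\approx\Gamma_{ij}\phi_0$, and the other wire functions are negligible at $y_{ij}$. This holds because $\phi$ is odd and $2P$-periodic in its first argument, and even in its second.

**Step 1: candidate solutions.** For sign vectors $s,z$, let

$$G=A\sum_is_iR_i+B\sum_jz_jC_j=g_\alpha,$$

where $\alpha_x$ is $As_i\sigma_x$ on row $i$ and $Bz_j\sigma_x$ on column $j$. Let $c_R,c_C$ be the row and column parts of $c(\alpha)$. They are non-negative and independent of $s,z$. Define

$$V_0=c_R+c_C-\sum_x(W_x-\alpha_x^2w_x)=c_R+c_C-O(M^3),$$

where sums over $x$ run over wire points.

By (F1), $\|G\|^2\approx\sum_x\alpha_x^2w_x$. If $f$ has the signs of $\alpha$ on the wires, Lemma 3.1(i) therefore gives

$$J(f)\approx V_0-\|f-G\|^2-2\sum_xW_x\psi(u_x)+\Lambda_P(f). \tag{5}$$

For $f=G$, (F1) shows that $|u_x-1|\le3/W_x$. The sum in (5) is then $O(M^3/B^2)=o(1)$.

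By (F2), $G(y_{ij})\approx\phi_0(As_i+B\Gamma_{ij}z_j)$. Hence

$$\Lambda_P(G)\approx V_1+\lambda\,s^\top\Gamma z, \tag{6}$$

where

$$V_1=M^3\sum_{i,j}|\Gamma_{ij}|\log\big(\phi_0^2(A^2-B^2)\big),\qquad\lambda=M^3\log\frac{A+B}{A-B}\ge2M.$$

It follows that

$$\mathrm{OPT}\ge V_0+V_1+\lambda v(\Gamma)-o(1)\ge c_R+c_C-O(M^3). \tag{7}$$

**Step 2: the rows follow their patterns.** Let $f$ be optimal. By (2), $|f|\le\sqrt n$ everywhere. Thus $\Lambda_C(f)\le O(M^{11}\log M)$ and $\Lambda_P(f)\le O(M^5\log M)$.

Call a wire *broken* if $\sigma_xf(x)$ changes sign along it. Apply Lemma 3.1(ii) to the rows, with $\alpha_x=A\sigma_x$ and $H=0$. We have $W_x\ge A^2w_x$, and interactions between different rows are negligible. So $Q_\alpha(u)$ is at least $A^2$ times the sum of the row forms $\mathcal E$, up to a negligible error.

A broken row has consecutive points with $u_xu_y<0$. If $|u_x|\le1/2$, then $\psi(u_x^2)\ge1/2$. Otherwise $(u_x-u_y)^2\ge1/4$. With $c_1=\min(1/2,c_0/4)$, Lemma 3.3(a) gives

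$$J(f)\le c_R-c_1M^{12}+O(M^{11}\log M).$$

This contradicts (7). Thus $\sigma_xf(x)$ has a constant sign $s_i$ on row $i$.

**Step 3: the columns follow their patterns.** Put $H=A\sum_is_iR_i$. Then $\|H\|^2\approx\sum_{\text{rows}}A^2w_x\le\sum_{\text{rows}}W_x$, so Lemma 3.1(i) gives

$$\Lambda_R(f)-\|f\|^2\le c_R-\|f-H\|^2+o(1).$$

Apply Lemma 3.1(ii) to the columns, with this $H$ and $\alpha_x=B\sigma_x$. Its last term is negligible by (F1). If a column were broken, the argument of Step 2 would give

$$J(f)\le c_R+c_C-c_1M^8+O(M^5\log M).$$

This again contradicts (7).

**Step 4: evaluating the optimum.** By Steps 2 and 3, (5) applies to $f$ for some $s,z$. Let $e=\|f-G\|$. At every probe, $|f|\le|G|+e$ and $|G|\ge\phi_0A/2$. The probes have total multiplicity at most $M^5$, so

$$\Lambda_P(f)-e^2\le\Lambda_P(G)+\frac{4M^5e}{\phi_0A}-e^2\le\Lambda_P(G)+O(M^{-2}).$$

Together with (5)–(7), this proves

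$$\mathrm{OPT}=V_0+V_1+\lambda v(\Gamma)+o(1).$$

The numbers $V_0,V_1,\lambda$ can be computed to any inverse-polynomial accuracy in polynomial time. Since $\lambda\ge2M$, an estimate of OPT within 2 determines the integer $v(\Gamma)$.

**Step 5: amplification.** Take $T=n^{\lceil1/\delta\rceil}$ translated copies of the sample. By rapid decay, polynomially large separations make all kernel entries between copies at most $1/(125T^3n^3)$ in magnitude. Setting these entries to zero gives a block-diagonal Gram matrix with optimum $T\cdot\mathrm{OPT}$. By Lemma B.2, the actual optimum differs from this by at most one. Since $(Tn)^{1-\delta}\le T$, the assumed approximation determines OPT within 2. ∎

### B.5 Proof of Theorem 3.5

Let positive integers $a_1,\dots,a_n$ be an instance of PARTITION. Put $Z=16n^2\max_ia_i^2$. Greedily choose distinct even integers $p_i\in[Z/a_i,Z/a_i+2n]$. Then $|Z/p_i-a_i|\le1/(8n)$. Thus $Z|\sum_is_i/p_i|$ is at most $1/8$ if $\sum_is_ia_i=0$, and at least $7/8$ otherwise.

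Use the sample $x_i=p_i+\tau/p_i$, with $0<\tau\le1/(2n)$. For $i\ne j$, put $\theta=\tau/(p_ip_j)$. Then $x_i-x_j=(p_i-p_j)(1-\theta)$ and $|\theta(p_i-p_j)|\le\tau$, so

$$K_{ij}=-\frac{\theta}{1-\theta}\operatorname{sinc}\big(\theta(p_i-p_j)\big)=-\frac{\tau}{p_ip_j}+O(\tau^2),\qquad|K_{ij}|\le\tau.$$

Apply Lemma 3.1(i) with $\alpha=s\in\{\pm1\}^n$. Every $f$ with signs $s$ has $J(f)\le s^\top Ks-2n$. For $f=g_s$ we have $|u_i-1|\le n\tau$, so this bound is attained within $2n^3\tau^2$. The maximum over functions with signs $s$ is therefore

$$-n+\tau\sum_ip_i^{-2}-\tau\Big(\sum_i\frac{s_i}{p_i}\Big)^2+O(n^3\tau^2),$$

with an absolute implicit constant.

Take $\tau=c/(n^3Z^2)$ for a sufficiently small absolute rational $c>0$. A sign pattern that solves PARTITION then beats every non-solution by at least $\tau/(2Z^2)$. Either the optimal signs or an estimate of OPT within $\tau/(8Z^2)$ decides the instance. All numbers have polynomial bit length. ∎

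## C Omitted details from Section 4

### C.1 Proof of Corollary 4.1

On $\mathbb R^d$, the three kernels have spectral densities proportional to

$$\frac1{a+\gamma'e^{c\|\omega\|^2}},\qquad\frac1{1+a\|\omega\|^{2m}},\qquad\frac1{1+\beta_1\|\omega\|^2+\beta_2\|\omega\|^4},$$

where $\gamma',c>0$. These functions are smooth and radial, and they and all their derivatives are integrable. The kernels are thus continuous, radial and rapidly decaying. They can be evaluated by quadrature for $\|x\|\le\mathrm{poly}(1/\eta)$, and approximated by zero beyond that range. After normalization, Assumption 2.1 holds.

In (b) we have $m\ge2$, so the Laplacian of the spectral density vanishes at zero. Thus $\int\|x\|^2k(x,0)\,dx=0$, which forces a negative value.

For (a) and (c), we use the following fact (Lukacs, 1970, Theorem 7.1.1). A characteristic function that is analytic near zero is either entire, or analytic in a horizontal strip with a singularity where the boundary meets the imaginary axis.

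If the kernel were non-negative, its spectral density along a coordinate axis would be a multiple of a characteristic function. In (a), and in (c) with $\beta_1^2<4\beta_2$, that function is meromorphic and has poles, none of them on the imaginary axis. This is a contradiction, so Theorem 3.4 applies.

If $\beta_1^2\ge4\beta_2$, the third density is a product of two factors $(1+c\|\omega\|^2)^{-1}$ with $c>0$. Each factor is a positive mixture of centered Gaussians, so the kernel is non-negative.

It remains to treat boxes in (a). Let $k_S$ be the kernel of the norm $\|f\|_S^2=a\int_Sf^2+\gamma\|f\|_{k_0}^2$. Let $k_\infty$ be the kernel for $S=\mathbb R^d$. The difference $e=k_S(\cdot,x)-k_\infty(\cdot,x)$ satisfies

$$\langle e,f\rangle_S=a\int_{S^c}k_\infty(\cdot,x)f\qquad\text{for all }f.$$

The Gaussian kernel norm controls both the $L^2$ norm and the supremum norm. Taking $f=e$ therefore gives

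$$\|e\|_\infty=O\big(\|k_\infty(\cdot,x)\|_{L^2(S^c)}\big).$$

Also $k_S(x,x)\ge k_\infty(x,x)$, because its norm is smaller. Divide both kernels by $k_\infty(0,0)$, and enclose the sample in a box with a polynomially large margin. Lemma B.2 shows that the two optima differ by $o(1)$. ∎

### C.2 Proof of Theorem 4.2

It suffices to achieve error $O(\varepsilon\log(1/\varepsilon))\,n$ for small $\varepsilon$.

Tile $\mathbb R^d$ by cubic cells so small that $k\ge1/2$ within each cell. Let $c(i)\in\mathbb Z^d$ index the cell of $x_i$, and let $n_i$ count the sample points in it. For a matrix $E$, write $\widetilde E_{ij}=E_{ij}/\sqrt{n_in_j}$. Cauchy–Schwarz within cells and Young's convolution inequality give

$$|E_{ij}|\le e\big(c(i)-c(j)\big)\ \text{ for all }i,j\quad\Longrightarrow\quad\|\widetilde E\|\le\sum_{c\in\mathbb Z^d}e(c). \tag{8}$$

In particular, $\|\widetilde K\|=O(1)$.

**Step 1: splitting the sample.** Along each axis, remove slabs of width $R$ with period $R\lceil d/\varepsilon\rceil$. Choose their offsets so that at most $\varepsilon n$ sample points are removed. The remaining indices $U$ fall into boxes at mutual distance at least $R$.

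Round these points to a fine grid. Form their Gram matrix, and set the entries between different boxes to zero. The result $K'$ is positive semi-definite and block diagonal. By (8), uniform continuity and rapid decay, we can choose $R$ and the mesh independently of the sample so that

$$\|\widetilde K_U-\widetilde K'\|\le\varepsilon^6.$$

The positive square roots then differ by at most $\varepsilon^3$ in operator norm. Each block of $K'$ has rank bounded independently of $n$.

**Step 2: a smoothed objective.** Define

$$J_\varepsilon(f)=\sum_{i\in U}\log\big(f(x_i)^2/n_i+\varepsilon^4\big)-\|f\|^2.$$

The vectors $(f(x_i)/\sqrt{n_i})_{i\in U}$ with $\|f\|\le r$ are exactly the vectors $\widetilde K_U^{1/2}z$ with $\|z\|\le r$. We may therefore maximize over $z$ instead. Differentiating along rays shows that maximizers satisfy $\|z\|^2\le n$, for both $\widetilde K_U$ and $\widetilde K'$.

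The function $\log(v^2+\varepsilon^4)$ is $\varepsilon^{-2}$-Lipschitz. Replacing $\widetilde K_U$ by $\widetilde K'$ thus changes the objective on this ball by at most $\varepsilon n$.

The new problem separates over blocks. In a block with $m$ points, it suffices to search the ball of radius $\sqrt m$ in the block's range. The objective is $O(\sqrt m/\varepsilon^2)$-Lipschitz there, so a net of bounded size achieves error $\varepsilon m$. We obtain $f$ with

$$\|f\|^2\le n,\qquad J_\varepsilon(f)\ge\max J_\varepsilon-3\varepsilon n.$$

A maximizer $f^*$ of $J$ satisfies $\sum_if^*(x_i)^2/n_i=O(n)$, by (2) and (8). Apply $\log v\le\varepsilon v+\log(1/\varepsilon)$ to the indices outside $U$. This gives

$$\mathrm{OPT}\le\sum_i\log n_i+J_\varepsilon(f)+O\big(\varepsilon\log(1/\varepsilon)\big)n. \tag{9}$$

**Step 3: removing the smoothing.** In each occupied cell $c$, choose a point $y_c$, and let $m_c$ be the cell's sample count. With independent standard Gaussians $\xi_c$, put

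$$g=2\varepsilon\sum_c\xi_c\sqrt{m_c}\,k_{y_c}.$$

Then $\mathbb E\|g\|^2=4\varepsilon^2n$. Each $g(x_i)/\sqrt{n_i}$ is a centered Gaussian with variance at least $\varepsilon^2$. For a standard Gaussian $\xi$ and every $v$,

$$\mathbb E\log(v^2+\varepsilon^2\xi^2)\ge\log(v^2+\varepsilon^4)+\mathbb E\log\min(1,\xi^2/\varepsilon^2)\ge\log(v^2+\varepsilon^4)-2\varepsilon.$$

Return the random rotation $f'$ of $f$ and $g$ from Lemma B.1. We have $\mathbb E(\|f\|+\|g\|)^2\le\|f\|^2+O(\varepsilon n)$, and at most $\varepsilon n$ indices lie outside $U$. Hence

$$\mathbb EJ(f')\ge\sum_i\log n_i+J_\varepsilon(f)-O\big(\varepsilon\log(1/\varepsilon)\big)n.$$

Comparing with (9) completes the proof. ∎
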